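# On the Communication Complexity of Lipschitzian Optimization: A Short Proof for Aligned Protocols and Counterexamples for General Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A processing element must approximate the maximum of a sum of $m$ Lipschitz functions, each held by a separate memory element. A theorem of Mesbahi and Papavassilopoulos asserts that this takes exactly $m$ times as many questions as when one memory element holds the sum. Their argument relies on each sample point being sent to every memory element. We call protocols with this property *aligned*, and prove the theorem for all deterministic aligned protocols, adaptive or not, by a direct simulation that uses no earlier result. The hypothesis cannot be dropped: explicit protocols show that the identity is false without it. For general deterministic protocols we prove that it still holds up to rounding and a factor smaller than $e$.

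*Key Words:* Lipschitzian optimization; communication complexity; coordinated model of computation; adaptive protocols.

## 1. INTRODUCTION

Three clerks each keep the day's record for one of the streams that feed a reservoir. An inspector wants to estimate the peak of the combined inflow. She knows how fast a flow can change, and with one telephone call she can learn the flow in one stream at one time of day. Suppose that whenever she asks about some time, she asks all three clerks. She then pays three calls for each value of the total. Hearing the three figures separately cannot help her in the worst case, because the three records might be identical.

She could, however, ask different clerks about different times. Identical records would then no longer make two calls in three redundant, and she might finish sooner. Both halves of this story turn out to be correct.

In the formal problem, $m$ memory elements hold functions $f_1,\dots,f_m$ with Lipschitz constant $k$. Let $\Delta_m(\varepsilon,k)$ be the number of function values needed, in the worst case, to find $\max_x\sum_j f_j(x)$ to within $\varepsilon$. The main theorem of Mesbahi and Papavassilopoulos (2000), cited below as MP, is the identity

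$$\Delta_m(\varepsilon,k)=m\,\Delta_1(\varepsilon,mk),\qquad 0<\varepsilon<1. \tag{1.1}$$

Their proof treats nonadaptive protocols first, using a theorem of Sukharev. A three-step saddle point argument then passes to adaptive protocols. The same points are sent to all memory elements; this is explicit in the first part and tacit in the second.

We prove (1.1) in two short paragraphs for all deterministic aligned protocols. These include every protocol to which the original argument applies. We do not prove (1.1) for unrestricted protocols, because in that generality it is false. We give counterexamples, together with upper and lower bounds that do hold there.

After a review of related work, Section 2 fixes the model and states the results. Section 3 contains the proofs, beginning with that of the identity.

### 1.1. *Related Works*

Communication complexity goes back to Abelson (1980) for real-valued messages and to Yao (1979) for bits. Tsitsiklis and Luo (1987) studied it for sums of convex functions. In the present model the memory elements only return function values, so the problem is closer to information-based complexity (Traub *et al.*, 1988).

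The case of a single Lipschitz function is due to Sukharev (1971, 1992). Its lower bound comes from answering every question with zero, a standard device also associated with Bakhvalov (1971). Krieg (2026, Proposition 2.2) gives a recent account for convex symmetric classes. Our bound for unrestricted protocols combines this device with the volume estimate familiar from the integration of Lipschitz functions. For that subject, including the work of Maung Zho Newn and Sharygin, see Novak (2014, Theorem 2) and Novak (2020, Theorem 2). We prove everything that we use.

The closest work is MP itself. Broadcasting each point, and placing identical functions in all memory elements, are both ideas from the proof of their Proposition 2, which concerns nonadaptive protocols. Our simplification is to use these ideas as simulations of adaptive protocols. Both Sukharev's theorem and the saddle point argument then drop out of the proof of the identity. We know of no earlier account of this shortcut or of the counterexamples.

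## 2. PRELIMINARIES AND THE MAIN RESULT

Let $m,p\ge1$ be integers and let $k,\varepsilon>0$. Write $\|\cdot\|$ for the supremum norm, and put

$$F_k:=\{f\colon[0,1]^p\to\mathbb R \;:\; |f(x)-f(y)|\le k\|x-y\|\text{ for all }x,y\}.$$

The memory element $\mathrm{ME}_j$ holds $f_j\in F_k$, for $j=1,\dots,m$. The quantity sought is

$$z:=\max_{x\in[0,1]^p}\sum_{j=1}^m f_j(x). \tag{2.1}$$

In one *question*, the processing element sends a point $x$ to some $\mathrm{ME}_j$ and receives $f_j(x)$. A *protocol* is a deterministic rule which, given the answers so far, either selects the next question or stops and outputs a number. Its *cost* is the largest number of questions that it asks on any input. It is *$\varepsilon$-accurate* if its output is within $\varepsilon$ of $z$ on every input. It is *nonadaptive* if its questions do not depend on the answers.

MP use two conventions for the terminal operation, that is, for the rule that produces the output. We treat both.

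* **Free terminal operation.** The output may be any function of the information gathered. This is their general definition.
* **Fixed terminal operation.** The questions come in complete rounds. In round $r$, points $x_{r1},\dots,x_{rm}$ go to $\mathrm{ME}_1,\dots,\mathrm{ME}_m$ in turn, and the output is the largest *round sum*,

$$\max_r\sum_{j=1}^m f_j(x_{rj}). \tag{2.2}$$

Formula (2.2) is their Eq. (2.5), which they use in their proofs. For $m=1$ it gives the largest value observed.

Let $S_j$ be the set of points sent to $\mathrm{ME}_j$ during a run. A protocol is *aligned* if, on every input, it ends with

$$S_1=\dots=S_m. \tag{2.3}$$

The points may be chosen adaptively, and different memory elements may receive them in different orders.

We write $\Delta_m(\varepsilon,k)$ for the least cost of an $\varepsilon$-accurate protocol, and $\Delta_m^{\rm al}(\varepsilon,k)$ for the least cost of an $\varepsilon$-accurate aligned protocol. The two agree when $m=1$. Within any one formula, all complexities refer to the same convention.

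**THEOREM 1.** *Under either convention, for all $m,p\ge1$ and $k,\varepsilon>0$,*

$$\Delta_m^{\rm al}(\varepsilon,k)=m\,\Delta_1(\varepsilon,mk). \tag{2.4}$$

The second theorem describes what happens without alignment. Put $c=4$ for the free terminal operation and $c=2$ for the fixed one, and let

$$t:=\frac{mk}{c\,\varepsilon}.$$

We shall see that both sides of (2.4) equal $m\lceil t\rceil^p$.

**THEOREM 2.** (a) *With the free terminal operation and $p=1$,*

$$\Delta_3(5/8,1)\le5<6=3\,\Delta_1(5/8,3).$$

(b) *With the fixed terminal operation, $p=1$, and any odd integer $q\ge5$,*

$$\Delta_2(1/q,1)\le q+3<2q=2\,\Delta_1(1/q,2).$$

(c) *Under either convention, for all $m,p\ge1$ and $k,\varepsilon>0$,*

$$\frac{m\,t^p}{e}<\Big(\frac p{p+1}\Big)^p m\,t^p\le\Delta_m(\varepsilon,k)\le m\lceil t\rceil^p. \tag{2.5}$$

### 2.1. *More Preliminaries*

We first explain where alignment enters the original argument. In MP, Section 2.1, a nonadaptive protocol sends one common point to all memory elements in each round. No such condition is stated for adaptive protocols. However, step 3 of the proof of their Proposition 3 treats the points of an adaptive run as those of a nonadaptive protocol.

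Step 1 of that proof needs the common points. It asserts that $\frac1m(\sum_jf_j-b)_+$ vanishes at the submitted points, where $b$ is the output (2.2). This is true if each round uses a common point, and can fail otherwise. For instance, let a single round evaluate $f_1(x)=x$ at $0$ and $f_2(x)=1-x$ at $1$. Then $b=0$, and the function in question equals $1/2$ everywhere.

The original argument therefore concerns protocols with a common point in each round. All of these satisfy (2.3).

Theorem 1 is the conjunction of the following two statements, each valid under either convention.

**PROPOSITION 3.** $\Delta_m^{\rm al}(\varepsilon,k)\le m\,\Delta_1(\varepsilon,mk)$.

**PROPOSITION 4.** $\Delta_m^{\rm al}(\varepsilon,k)\ge m\,\Delta_1(\varepsilon,mk)$.

## 3. THE PROOF OF THE MAIN RESULT

*Proof* (Proposition 3). Take an $\varepsilon$-accurate protocol of cost $l$ for one function in $F_{mk}$, and run it on $f=f_1+\dots+f_m\in F_{mk}$. Whenever it asks for $f(x)$, send $x$ to all $m$ memory elements and add the answers. The resulting protocol is aligned, is $\varepsilon$-accurate, and has cost at most $ml$. Its round sums are the observed values of $f$, so a fixed terminal operation remains of the form (2.2). ∎

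*Proof* (Proposition 4). Take an $\varepsilon$-accurate aligned protocol of cost $n$. Given one memory element holding $f\in F_{mk}$, simulate the protocol on

$$f_1=\dots=f_m=f/m\in F_k,$$

asking for $f(x)$ only the first time that the point $x$ occurs. By alignment, each point that occurs does so in at least $m$ of the simulated questions. Hence at most $n/m$ values of $f$ are requested, and the output is within $\varepsilon$ of $\max f$. Under the fixed convention, we output the largest observed value of $f$ instead. This is at least as accurate: the simulated output (2.2) is an average of observed values, so the largest observed value lies between it and $\max f$. Thus $\Delta_1(\varepsilon,mk)\le n/m$. ∎

This completes the proof of Theorem 1. The rest of the section evaluates (2.4) and proves Theorem 2.

### 3.1. *The Explicit Value*

Write $d(x,S):=\min_{s\in S}\|x-s\|$.

**LEMMA 5.** *Let $S_1,\dots,S_m$ be the sets of points used by an $\varepsilon$-accurate protocol, aligned or not, on the input $f_1=\dots=f_m=0$. Then every $S_j$ is nonempty, and*

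$$\sum_{j=1}^m d(x,S_j)\le\frac{m}{2t}\qquad\text{for all }x\in[0,1]^p. \tag{3.1}$$

*Proof.* If $S_j$ were empty, replacing $f_j$ by a large constant would leave the run unchanged and make the error exceed $\varepsilon$.

Let $b$ be the output on the zero input. Then $b\le\varepsilon$ under the free convention, and $b=0$ under the fixed one. In both cases $b+\varepsilon\le c\varepsilon/2$. The functions $f_j=k\,d(\cdot,S_j)$ belong to $F_k$ and vanish on $S_j$, so they produce the same run and the same output. Their sum is therefore at most $b+\varepsilon\le c\varepsilon/2=mk/(2t)$ everywhere. ∎

**THEOREM 6** (after Sukharev, 1971, 1992). *Under either convention, $\Delta_1(\varepsilon,k)=\lceil k/(c\varepsilon)\rceil^p$, and a nonadaptive protocol attains this cost.*

*Proof.* Here $m=1$ and $t=k/(c\varepsilon)$. Let $N=\lceil t\rceil$. Divide $[0,1]^p$ into $N^p$ equal cubes, ask for the values at their centers, and let $M$ be the largest answer. Then

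$$M\le z\le M+\frac{k}{2N}\le M+\frac{c\varepsilon}2.$$

So the output $M$ is $\varepsilon$-accurate when $c=2$, and the output $M+\varepsilon$ is $\varepsilon$-accurate when $c=4$.

Conversely, for any $\varepsilon$-accurate protocol, Lemma 5 shows that the closed cubes of side $1/t$ centered at the points of $S_1$ cover $[0,1]^p$. This settles the case $N=1$. For $N\ge2$, the $N^p$ points of $\{0,\frac1{N-1},\dots,1\}^p$ are at mutual distance at least $1/(N-1)>1/t$. No cube of the cover contains two of them, so $|S_1|\ge N^p$. ∎

**COROLLARY 7.** *Under either convention,*

$$\Delta_m^{\rm al}(\varepsilon,k)=m\Big\lceil\frac{mk}{c\,\varepsilon}\Big\rceil^p, \tag{3.2}$$

*and a nonadaptive protocol with a common point in each round attains this cost.*

*Proof.* Combine Theorems 1 and 6. The construction in Proposition 3 preserves nonadaptivity and uses a common point in each round. ∎

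Thus, within the aligned class, Propositions 2 and 3 of MP follow as well. Formula (3.2) also corrects their Corollary 6. The ceiling must be taken before the $p$th power, and their constant $c=2$ belongs to the fixed terminal operation only.

### 3.2. *Protocols That Are Not Aligned*

The values of $\Delta_1$ in Theorem 2 are given by Theorem 6. For parts (a) and (b), it remains to exhibit the protocols.

*Proof* (Theorem 2(a)). Ask for $f_1$ and $f_2$ at $1/4$ and $3/4$, and for $f_3$ at $1/2$. These five answers determine

$$B:=\max_{u\in\{1/4,\,3/4\}}\big(f_1(u)+f_2(u)\big)+f_3(1/2).$$

At the maximizing $u$ we have $f_3(u)\ge f_3(1/2)-1/4$, so $z\ge B-1/4$. Every $x\in[0,1]$ is within $1/4$ of one of the two points $u$, and within $1/2$ of the point $1/2$. Hence

$$z\le B+\tfrac14+\tfrac14+\tfrac12=B+1.$$

The output $B+3/8$ therefore has error at most $5/8$. ∎

*Remark.* Requiring equally many questions to each memory element does not restore (1.1) under the free convention. Take $p=3$, $m=8$, and $k=1/2$, and let $u_1,\dots,u_8$ be the points of $\{1/4,3/4\}^3$. Ask for $f_j$ at all of them except $u_j$, which takes seven complete rounds.

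Put $f=\sum_jf_j\in F_4$. Replacing the missing term $f_i(u_i)$ of $f(u_i)$ by any observed value of $f_i$ gives a number $B_i$ with $|B_i-f(u_i)|\le1/4$. Every point of the cube is within $1/4$ of some $u_i$. So $B=\max_iB_i$ satisfies $B-1/4\le z\le B+5/4$, and the output $B+1/2$ has error at most $3/4$. The cost is $56$, whereas $8\,\Delta_1(3/4,4)=64$.

*Proof* (Theorem 2(b)). Let $u_i=i/q$ for $0\le i\le q$. Put $v_i=f_1(u_i)$ for even $i$, and $v_i=f_2(u_i)$ for odd $i$. Obtain these values in the $(q+1)/2$ rounds

$$(u_0,u_1),\ (u_2,u_3),\ \dots,\ (u_{q-1},u_q).$$

For $0\le i<q$, the number $B_i:=v_i+v_{i+1}$ is the sum of one value of $f_1$ and one value of $f_2$. For $x\in[u_i,u_{i+1}]$,

$$|f_1(x)+f_2(x)-B_i|\le(x-u_i)+(u_{i+1}-x)=1/q.$$

These intervals cover $[0,1]$, so $|z-\max_iB_i|\le1/q$.

In one further round, repeat the two questions that make up a largest $B_i$. Every round sum is one of the $B_i$, so the output (2.2) is now $\max_iB_i$. The cost is $q+3$. ∎

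*Proof* (Theorem 2(c)). The upper bound follows from Corollary 7, and the first inequality from $(1+1/p)^p<e$.

For the remaining inequality, take an $\varepsilon$-accurate protocol of cost $n$, with the sets $S_j$ of Lemma 5. Then $\sum_j|S_j|\le n$. The points within distance $r$ of $S_j$ occupy volume at most $|S_j|(2r)^p$. Put $R=\frac12(m/n)^{1/p}$ and integrate (3.1) over the unit cube:

$$\begin{aligned}
\frac m{2t}&\ge\sum_{j=1}^m\int_0^\infty\operatorname{vol}\{x\in[0,1]^p: d(x,S_j)>r\}\,dr\\
&\ge\int_0^R\big(m-n(2r)^p\big)\,dr=\frac p{p+1}\,mR.
\end{aligned}$$

Hence $(n/m)^{1/p}=1/(2R)\ge pt/(p+1)$, as required. ∎

In the setting of part (b) we have $t=q$, and the two bounds give

$$q\le\Delta_2(1/q,1)\le q+3.$$

So for $p=1$ and the fixed terminal operation, the constant $(p/(p+1))^p=1/2$ in (2.5) cannot be increased.

## 4. CONCLUSION

For deterministic aligned protocols, the identity of Mesbahi and Papavassilopoulos follows from two simulations. The optimality of nonadaptive protocols is not needed to prove it, and follows afterwards from the case of one function. Without alignment the identity fails under both conventions, although it remains correct up to rounding and a factor smaller than $e$.

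We have not determined the exact complexity of unrestricted protocols. With the fixed terminal operation, dropping alignment can save a factor approaching two. With the free terminal operation, our examples exploit only the rounding in (3.2). We leave open whether $\Delta_m(\varepsilon,k)\ge m\,(mk/(4\varepsilon))^p$ always holds in that case.
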